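# The Price of Unequal Weights in $\lambda$-Variationally Stable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin showed that mirror descent with delayed feedback converges in $\lambda$-variationally stable games, whatever the players' weights $\lambda_i$ may be. We determine what these weights cost. Consider $N$-player games with individually concave payoffs, a $1$-Lipschitz gradient field, an action space of diameter at most $1$ in arbitrary dimension, and an equilibrium that is stable for weights whose ratio is at most $\Lambda$. For fixed $N$, we prove that the optimal worst-case number of gradient queries for reaching first-order gap $\varepsilon$ is of order $\min\{\Lambda^{1/4},\varepsilon^{-1/2}\}\,\varepsilon^{-2}$ with two players, $\Lambda^{1/2}\varepsilon^{-2}$ with three, and $\Lambda\varepsilon^{-2}$ with four or more. The lower bounds hold for centralized, randomized, parallel algorithms that know the weights. They are attained by a centralized deterministic method that does not. Under synchronous, order-preserving delays, the same expressions count the feedback round trips that any learning rule must wait for.

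## 1 Introduction

In multi-agent online learning, several players repeatedly choose actions from convex sets, observe the gradients of their payoffs, and adjust. Such processes need not approach a Nash equilibrium, so convergence theorems require some structure in the game.

One broad condition of this kind is the *$\lambda$-variational stability* of Zhou et al. [20]. It asks that the payoff gradients point toward an equilibrium on average, with player $i$ counted with weight $\lambda_i>0$. Under this condition, [20] proves that online mirror descent (OMD) converges with synchronous bounded delays, and that a variant called delayed mirror descent (DMD) converges even with delays of order $t\log t$.

The weights appear neither in these algorithms nor in the conclusions. A game that is stable only for very unequal weights receives the same guarantee as one that is stable for equal weights. Since the guarantee is asymptotic, it leaves a basic question open: *can it be turned into a finite-time bound that is also independent of the weights, and if not, what is the best possible dependence?*

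**Related Work.** Player weights go back to Rosen [16], and the equal-weight stability condition is studied in [12]. With equal weights, the extragradient method [9] reaches first-order gap $\varepsilon$ in $O(\varepsilon^{-2})$ queries [6]. Repeating that analysis in the weighted norm gives $O(\Lambda^2\varepsilon^{-2})$, where $\Lambda=\max_i\lambda_i/\min_i\lambda_i$. An ellipsoid method has polylogarithmic dependence on $1/\varepsilon$, at a cost polynomial in the dimension [2]. We study bounds that do not depend on the dimension.

Lower bounds are known for convex-concave problems [15], for delayed monotone variational inequalities [21], and for stationary points of nonconvex functions [5]. Without a stability condition, fixed points and min-max stationary points can require exponentially many queries [4, 8, 17]. These results do not measure the effect of player weights, and we know of no earlier lower bound in terms of $\Lambda$.

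Our constructions use quadratic chains [14], gated chains in the style of [5], and the fixed-point constructions of [8, 11, 17]. We hide them by the random rotation technique of [18, 19]. Our algorithm adapts the block-decomposition extragradient methods developed for monotone problems in [7, 13].

**Our Contributions.** For each fixed number of players with individually concave payoffs, we determine the dimension-free query complexity up to constant factors. With the Lipschitz constant and diameter normalized to $1$, it is

$$
Q_N(\Lambda,\varepsilon)=\frac1{\varepsilon^{2}}\cdot
\begin{cases}
\min\{\Lambda^{1/4},\varepsilon^{-1/2}\}, & N=2,\\
\Lambda^{1/2}, & N=3,\\
\Lambda, & N\ge4.
\end{cases}
\tag{1.1}
$$

A guarantee independent of both the dimension and the weights therefore exists for two players, where the optimal bound is $\varepsilon^{-5/2}$. With three or more players, no algorithm has such a guarantee.

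The three exponents arise as follows. A tiny gradient of a heavily weighted player can compensate, in the stability inequality, for lightly weighted players who are pushed away from equilibrium. Two light players can thus sustain a hard fixed-point problem, while two heavy players reveal the equilibrium one small coordinate at a time. If either role is held by a single player, that player faces a concave maximization problem, which can be accelerated. Each role held by a single player halves the exponent.

## 2 Problem Setup

### 2.1 Concave Games with a Stable Equilibrium

All norms are Euclidean, and $\Pi_Z$ denotes projection onto $Z$. The letters $c,C$ denote positive absolute constants whose values may change.

Player $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i$ of finite dimension and a continuous payoff $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. We write $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_N)$.

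**Definition 2.1.** For $\Lambda\ge1$, a game belongs to $\mathfrak G_N(\Lambda)$ if:

1. Each $u_i$ is concave in $x_i$, the field $v$ is $1$-Lipschitz, and $\operatorname{diam}\mathcal X\le1$.
2. There are $x^*\in\mathcal X$ and positive weights with $\max_i\lambda_i/\min_i\lambda_i\le\Lambda$ such that
$$
\sum_i\lambda_i\langle v_i(x),x_i^*-x_i\rangle>0\quad\text{for all }x\in\mathcal X\setminus\{x^*\}.\tag{2.1}
$$

Condition (2.1) is $\lambda$-variational stability of $\{x^*\}$ in the sense of [20]. We call $x$ an *$\varepsilon$-equilibrium* if

$$
\operatorname{Gap}(x):=\max_i\max_{x_i'\in\mathcal X_i}\langle v_i(x),x_i'-x_i\rangle\le\varepsilon .
$$

For Lipschitz constant $L$ and diameter $R$, rescaling replaces $\varepsilon$ by $\varepsilon/(LR^2)$ throughout.

### 2.2 Gradient Queries and the Main Result

An algorithm knows $\mathcal X$ and $\varepsilon$. It queries profiles $x\in\mathcal X$ and receives $v(x)$. Queries may be grouped into *batches*, each chosen using the answers to earlier batches. The algorithm *finds* an $\varepsilon$-equilibrium if it queries one. A final output counts as one more query.

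**Theorem 2.2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $N\ge2$, $\Lambda\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $Q=Q_N(\Lambda,\varepsilon)$.*

1. *For every $P$ and every randomized algorithm using at most $cQ$ batches of at most $P$ queries, there is a game in $\mathfrak G_N(\Lambda)$ on which it finds an $\varepsilon$-equilibrium with probability at most $0.01$. This holds even if the algorithm is told $\lambda$. The dimension of the game is polynomial in $\Lambda$, $1/\varepsilon$ and $\log P$.*
2. *A deterministic algorithm that knows neither $\lambda$ nor $\Lambda$ finds an $\varepsilon$-equilibrium of every game in $\mathfrak G_N(\Lambda)$ within $C_NQ$ queries, where $C_N$ depends only on $N$.*

*Remark 2.1.* By concavity, no deviation from an $\varepsilon$-equilibrium gains more than $\varepsilon$. Conversely, if $\langle v_i(x),x_i'-x_i\rangle>\varepsilon$ with $\varepsilon\le1$, then moving to $x_i+\varepsilon(x_i'-x_i)$ gains more than $\varepsilon^2/2$. So if accuracy is measured in payoffs and fixed at a sufficiently small value, the complexity as $\Lambda\to\infty$ is $\Theta(1)$, $\Theta(\sqrt\Lambda)$ and $\Theta(\Lambda)$ in the three cases.

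## 3 Chain Games: A Criterion for Hardness

This section isolates the properties that make a game hard. We state them for unconstrained fields and then pass to the class $\mathfrak G_N(\Lambda)$.

### 3.1 Chain Games

Fix weights $\lambda$, a field $w=(w_1,\dots,w_N)$ on $\prod_i\mathbb R^{n_i}$, and a *target* $z^*$. Define the *margins*

$$
M_i(z)=\langle w_i(z),z_i^*-z_i\rangle,\qquad M(z)=\sum_i\lambda_iM_i(z).
$$

Assign each scalar coordinate a *level* in $\{1,\dots,K+1\}$. Let $z_{\le k}$ be $z$ with the coordinates of level greater than $k$ set to zero. Given $\theta>0$, call a coordinate *small* if its absolute value is at most $\theta$.

**Definition 3.1.** These data form a *chain game of size $m\ge4$ and depth $K$* if:

- **(C1)** The field $w$ is $C$-Lipschitz, and each $w_i(\cdot,z_{-i})$ is the gradient of a concave function.
- **(C2)** We have $\|z^*\|\le2\sqrt m$, and $M_i\ge-2\sqrt m$ for every $i$.
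- **(C3)** We have $M\ge0$. Moreover, two designated coordinates of level $K+1$, owned by different players, both exceed $\theta$ wherever $M=0$.
- **(C4)** For $1\le k\le K$, if all coordinates of level at least $k$ are small, then $w(z)=w(z_{\le k})_{\le k}$.
- **(C5)** If all coordinates of level $K+1$ are small, then $\|w_i(z)\|\ge c$ for some $i$.

Property (C4) says that a query reveals at most one new level. Property (C5) says that some player has a large gradient until the last level is reached.

### 3.2 Hardness of Chain Games

**Lemma 3.2.** *Suppose there is a chain game of size $m$ and depth $K$, with $N\le4$ players and weight ratio at most $\Lambda$. For every $P$ there is a random game in $\mathfrak G_N(\Lambda)$, with fixed action sets and weights, having the following property. For every algorithm with batches of size at most $P$, with probability at least $0.99$, all queries in the first $K+1$ batches have gap greater than $c/\sqrt m$.*

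*Proof:* We proceed in three steps.

1. *The game.* Let each $\mathcal X_i$ be the centered ball of radius $B=C_1\sqrt m$ in $\mathbb R^D$, where $C_1$ is a large absolute constant. Draw independent, uniformly distributed matrices $U_i\in\mathbb R^{D\times n_i}$ with orthonormal columns. Put $z_i=U_i^\top x_i$ and $x_i^*=U_iz_i^*$.

   For each $i$, choose a designated coordinate $s$ of $z$ that player $i$ does not own, and let $\chi_i=\min\{1,(s-\theta)_+\}$. Define
$$
v_i(x)=U_iw_i(z)+\chi_i\,\frac{x_i^*-x_i}{B}.
$$
   This field is $C$-Lipschitz on $\mathcal X$. By (C1), it is the gradient field of the individually concave payoffs $u_i(x)=\int_0^1\langle v_i(rx_i,x_{-i}),x_i\rangle\,dr$. The left side of (2.1) equals
$$
M(z)+B^{-1}\sum_i\lambda_i\chi_i\|x_i-x_i^*\|^2,
$$
   which is positive for $x\ne x^*$ by (C3).

2. *One level per batch.* Fix the algorithm's random seed. Consider a simulated run in which batch $k\le K$ is answered using $w(z_{\le k})_{\le k}$ in place of $w(z)$, and $0$ in place of $\chi_i$. In this run, batch $k$ depends only on the columns of level less than $k$.

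   Conditionally on those columns, each other column $e$ of $U_i$ is uniform on the unit sphere of a subspace of dimension at least $D-n_i$. Hence each query of batch $k$ satisfies
$$
\Pr\big(|\langle e,x_i\rangle|>\theta\big)\le2\exp\!\big(-(D-n_i)\theta^2/(2B^2)\big).
$$
   Let $\bar n=\sum_in_i$ and take $D\ge\bar n+2B^2\theta^{-2}\log(200\bar nP(K+1))$. With probability at least $0.99$, for every $k\le K+1$, all queries of batch $k$ have small coordinates at all levels at least $k$. On this event $\chi_i=0$, and (C4) shows that the simulated answers are the true ones. The two runs therefore coincide.

3. *The gap.* At each such query, (C5) gives a player with $\|v_i\|=\|w_i\|\ge c$. By (C2), this player's gap is
$$
B\|w_i\|-\langle w_i,z_i^*\rangle+M_i\ge(B-2\sqrt m)c-2\sqrt m\ge\sqrt m
$$
   for large $C_1$. Finally, shrink $\mathcal X$ by the factor $4B$ and replace $v$ by $x\mapsto v(4Bx)/(4BC)$. The game now lies in $\mathfrak G_N(\Lambda)$, and gaps have been divided by $16B^2C=O(m)$. ∎

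## 4 Lower Bounds for Two, Three and More Players

We now construct chain games of the required depths. Any level assigned above $K+1$ is replaced by $K+1$. We always take $\theta=\theta_0\bar n^{-2}$, where $\bar n$ is the total number of coordinates and $\theta_0$ is a sufficiently small absolute constant.

### 4.1 Building Blocks

Write $[s]=\min\{1,\max\{0,s\}\}$ and $\psi(s)=[4s-1]$. The *gate* $\psi$ vanishes for $s\le1/4$ and equals $1$ for $s\ge1/2$. A term $\alpha[1-s]$ on a coordinate $s$ with target $1$ has nonnegative margin when $\alpha\ge0$. It is the derivative of a concave function of $s$.

In any dimension, define

$$
T(y)=y-\Pi_{\{\|\cdot\|_\infty\le2\theta\}}(y),\qquad \sigma(y)=\frac{T(y)}{\max\{1,\|T(y)\|\}}.
$$

Let $H(y)$ equal $\|T(y)\|^2/2$ if $\|T(y)\|\le1$, and $\|T(y)\|-1/2$ otherwise. Then $H$ is convex, and its gradient $\sigma$ is $1$-Lipschitz. Also $\|\sigma(y)\|\le1$ and $\langle\sigma(y),y\rangle\ge0$.

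**The slow block.** For $\xi=(\xi_1,\dots,\xi_n,p)$, put

$$
f(\xi)=H\big(n^{-1/2}-\xi_1,\ \xi_1-\xi_2,\ \dots,\ \xi_n-n^{-1/2}p\big),\qquad \xi^*=(n^{-1/2},\dots,n^{-1/2},1).
$$

We call the arguments of $H$ *links*. A link between two small coordinates contributes nothing to $f$ or $\nabla f$. The gradient is $4$-Lipschitz, with $\|\nabla f\|\le2$ and $|\partial_pf|\le1$. Furthermore,

$$
\langle-\nabla f(\xi),\xi^*-\xi\rangle\ge f(\xi)\ge0,\qquad f(\xi)\ge2^{-9}n^{-2}\ \text{ if }p\le\tfrac34.\tag{4.1}
$$

The first statement follows from convexity and $f(\xi^*)=0$. For the second, the $n+1$ links sum to $(1-p)/\sqrt n$. Their norm is thus at least $1/(8n)$, and at least $1/(16n)$ after applying $T$.

**The maze.** The second block keeps two players away from equilibrium while costing only a bounded margin. It rests on a Lipschitz map without approximate fixed points. Such maps exist by [11]. Since we also need control of supports, we give a construction using the reversed tube of [8, 17].

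**Lemma 4.1.** *There are an absolute constant $\gamma\in(0,1)$ and a $C$-Lipschitz map $F$ from $\ell^2$ to its unit ball such that $\|F(z)-z\|\ge\gamma$ for all $z$. If $z$ is supported on the first $j\ge0$ coordinates, then $F(z)$ is supported on the first $j+5$.*

*Proof:*

1. *A curve.* Let $\phi(u)=(u(3-u))_+^3$. For $u\ge0$, let $\Gamma_0(u)$ be the unit vector proportional to $(\phi(u-j+3))_{j\ge1}$, and set $\Gamma(u)=(1-(1-u)_+^3)\Gamma_0(u)$. This is a twice continuously differentiable curve that starts at $0$ and has nondecreasing norm.

   Coordinate $j$ of $\Gamma_0(u)$ is positive exactly when $j-3<u<j$, so two consecutive coordinates are always positive. Since $(\log\phi)''<0$, their ratio has positive derivative. It follows that $\Gamma$ is injective and that $\Gamma'$ never vanishes.

   For $u\ge1$, increasing $u$ by $1$ shifts the coordinates. Points whose parameters differ by at least $3$ are at distance at least $1$. Compactness therefore gives
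$$
\|\Gamma'\|,\|\Gamma''\|\le C,\qquad \|\Gamma(u)-\Gamma(u')\|\ge c\min\{|u-u'|,1\}.\tag{4.2}
$$

2. *The map.* Let $\rho(z)$ be the distance from $z$ to the curve, and fix a small absolute constant $h$. If $\rho(z)<4h$, then (4.2) confines almost nearest points to a bounded parameter interval, so a nearest point $\Gamma(\tau)$ exists.

   Take two such points $z,z'$ within distance $h$, with nearest parameters $\tau,\tau'$, and put $\Delta=\|\Gamma(\tau)-\Gamma(\tau')\|\le9h$. First-order optimality and (4.2) give $\langle z-\Gamma(\tau),\Gamma(\tau')-\Gamma(\tau)\rangle\le Ch\Delta^2$. Adding the symmetric inequality yields $\Delta\le2\|z-z'\|$. Thus $\tau(z)$ is unique and locally $C$-Lipschitz. Define
$$
F(z)=[3-\rho/h]\;\Gamma\big((\tau+h-\min\{\rho,2h\})_+\big),
$$
   with $F=0$ when $\rho\ge3h$. This map is locally, and hence globally, $C$-Lipschitz.

3. *Displacement.* Suppose $\|F(z)-z\|<\gamma$, with $\gamma$ sufficiently small in terms of $h$. If $\rho\le2h$ or $\rho\ge3h$, then $F(z)$ lies on the curve, so $\rho<\gamma$. Then $\|\Gamma(\tau+h-\rho)-\Gamma(\tau)\|<2\gamma$, contradicting (4.2).

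   Otherwise $F(z)=b\,\Gamma(u)$, with $0<b<1$ and $u=(\tau-h)_+$. Since $\|z\|\ge\rho>2h$, we have $\|F(z)\|\ge h$. Hence $b\ge h$ and $u=\tau-h>0$. Consequently,
$$
\begin{aligned}
&\|F(z)-\Gamma(\tau)\|^2-\|F(z)-\Gamma(u)\|^2\\
&\qquad=(1-b)\big(\|\Gamma(\tau)\|^2-\|\Gamma(u)\|^2\big)+b\|\Gamma(\tau)-\Gamma(u)\|^2\ge ch^3.
\end{aligned}
$$
   Replacing $F(z)$ by $z$ changes the left side by at most $4\gamma$. This contradicts the choice of $\Gamma(\tau)$ as a nearest point.

4. *Supports.* Let $z$ be supported on the first $j$ coordinates, with $\rho<3h$. If $\tau\ge1$, the unit vector $\Gamma(\tau)$ has a nonzero coordinate among the first $j$, so $\tau<j$. In all cases $F(z)$ is a multiple of some $\Gamma(u)$ with $u<j+2$, which proves the claim. ∎

For a given depth $K$, the maze has variables $a,b\in\mathbb R^{5(K+1)}$, owned by different players. Their targets are $0$, and their $j$-th coordinates have level $\lceil j/5\rceil$. With $F$ truncated to $5(K+1)$ coordinates, the maze field is

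$$
\mu_a=\sigma\big(F(Tb)-a\big),\qquad \mu_b=\sigma\big(\sigma(a)-b\big).
$$

**Lemma 4.2.** *The maze field satisfies (C1), (C4) and (C5). Each of its two components has norm at most $1$ and margin at least $-1$.*

*Proof:* Property (C1) follows from $\sigma=\nabla H$. If $\|q\|\le1$, then $\langle\sigma(q-a),a\rangle\le\langle\sigma(q-a),q\rangle\le1$, which bounds both margins.

If all levels at least $k$ are small, then $F(Tb)$ and $\sigma(a)$ are supported on levels at most $k$ and do not depend on higher levels. The outer map $\sigma$ discards the remaining small entries. This gives (C4).

If level $K+1$ is small, the truncation does not affect $F(Tb)$. Suppose that $\|\mu_a\|,\|\mu_b\|\le\gamma/4$. The map $T$ moves points by at most $e=2\theta\sqrt{5(K+1)}<\gamma/8$. Hence $\|\sigma(a)-F(Tb)\|\le\gamma/4+2e$ and $\|\sigma(a)-Tb\|\le\gamma/4+2e$. This contradicts Lemma 4.1 and proves (C5). ∎

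### 4.2 Three or More Players

In both constructions, two light players play the maze until a long chain is completed. The weighted margin of the unfinished chain pays for the maze.

**Proposition 4.3.** *For every integer $m\ge4$ there are chain games of size $m$ with:*

1. *weights $(1,1,\Lambda,\Lambda)$ and depth $K=(m-2)\lfloor\Lambda\rfloor$;*
2. *weights $(1,1,\Lambda)$ and depth $K=(m-1)(\lfloor\sqrt\Lambda\rfloor+2)$.*

*Proof of Statement 1:* Put $n=\lfloor\Lambda\rfloor$ and $\delta=n^{-1/2}$. Players 3 and 4 own the odd and even coordinates of a *relay* $r_1,\dots,r_{mn}$. Coordinate $r_j$ has level $j$, target $\delta$, and field

$$
w_{r_j}=\delta\,\psi(r_{j-1}/\delta)\,[1-r_j/\delta],\qquad r_0=\delta.\tag{4.3}
$$

Let $\pi=\delta\sum_{j>(m-1)n}r_j$, which is $1$-Lipschitz. Players 1 and 2 own $a$ and $b$, and their field is $2^{-11}(1-\psi(\pi))(\mu_a,\mu_b)$.

Every gate depends only on other players' variables, and each relay entry involves two coordinates. With Lemma 4.2, this gives (C1). Relay margins are nonnegative and $\|z^*\|^2=m$, so (C2) holds.

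Suppose some $r_j<\delta/2$. The first such coordinate contributes at least $\Lambda\delta^2/4\ge1/4$ to $M$, while the maze contributes at least $-2^{-10}$. Thus $M>0$. If all $r_j\ge\delta/2$, then $\pi\ge1/2$, so the maze is off and $M\ge0$. This proves (C3), with designated coordinates $r_{mn-1}$ and $r_{mn}$.

If $r_{j-1}$ is small, then $w_{r_j}=0$. If level $K+1$ is small, then $\psi(\pi)=0$. Lemma 4.2 now gives (C4) and (C5).

*Proof of Statement 2:* Put $n=\lfloor\sqrt\Lambda\rfloor$. Player 3 owns slow blocks $\xi^1,\dots,\xi^m$, with last coordinates $p^1,\dots,p^m$. Player 1 owns $a$ and scalar *keys* $\kappa^1,\dots,\kappa^m$ with target $1$. Player 2 owns $b$. With $\kappa^0=1$, set

$$
w_{\xi^t}=-\psi(\kappa^{t-1})\nabla f(\xi^t),\qquad w_{\kappa^t}=\psi(p^t)[1-\kappa^t],
$$

$$
(w_a,w_b)=2^{-11}(1-\psi(p^m))(\mu_a,\mu_b).
$$

Give the coordinates of $\xi^1,\kappa^1,\xi^2,\kappa^2,\dots$ the consecutive levels $1,2,\dots$.

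Each gate depends on another player's variable and multiplies a bounded Lipschitz field, and each variable controls at most two gates. This gives (C1). Block and key margins are nonnegative and $\|z^*\|^2=3m$, so (C2) holds.

Consider the first entry below $1/2$ in the sequence $p^1,\kappa^1,\dots,p^m,\kappa^m$. If it is $p^t$, then block $t$ contributes at least $2^{-9}\Lambda/n^2\ge2^{-9}$ to $M$, by (4.1). If it is $\kappa^t$, that key contributes at least $1/4$. Either contribution outweighs the maze, so $M>0$. If there is no such entry, the maze is off and $M\ge0$. This proves (C3), with designated coordinates $p^m$ and $\kappa^m$.

Finally, a block is off when the preceding key is small, a key is off when the preceding $p^t$ is small, and links between small coordinates contribute nothing. The coordinate $p^m$ has level $K+1$. Together with Lemma 4.2, these facts give (C4) and (C5). ∎

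### 4.3 Two Players

A single light player cannot sustain a maze. We give her instead a sequence of ill-conditioned concave problems, at most one of which is active at a time.

For $\zeta=(y,\zeta_1,\dots,\zeta_n)$, define the links

$$
\ell_0=\frac{y-1}{\sqrt n}-\zeta_1,\qquad \ell_j=\zeta_j-\zeta_{j+1}\ \ (1\le j<n),\qquad \ell_n=\zeta_n.
$$

Put $g(\zeta)=\frac12\sum_{j=0}^n(\ell_j-2\theta)_+^2$ and $\zeta^*=(1,0,\dots,0)$. The function $g$ is convex with $4$-Lipschitz gradient, and $g(\zeta^*)=0$. We write $e_y$ and $e_p$ for the unit vectors along the coordinates $y$ and $p$.

**Lemma 4.4.**

1. *For $A\in[0,1]$, the margin $\langle Ae_y-\nabla g(\zeta),\zeta^*-\zeta\rangle$ is at least $A\max\{1-y,-2n^2\}$.*
2. *If $\zeta_n\le1/2$, then $\|e_y-\nabla g(\zeta)\|\ge1/3$.*

*Proof:* By convexity, the margin is at least $A(1-y)+g(\zeta)\ge A(1-y+g(\zeta))$. We have $\sum_j(\ell_j-2\theta)\ge(y-2)/\sqrt n$, so $g(\zeta)\ge(y-2)_+^2/(4n^2)$. Minimizing over $y$ gives $1-y+g(\zeta)\ge-1-n^2$, which proves Statement 1.

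The direction $\nu=(1,n^{-1/2},\dots,n^{-1/2})$ has norm $\sqrt2$ and changes only the last link. If $\zeta_n\le1/2$, then $\langle e_y-\nabla g,\nu\rangle=1-(\zeta_n-2\theta)_+/\sqrt n\ge1/2$. Statement 2 follows. ∎

This block costs a margin of order $n^2$, while a slow block supplies a weighted margin of order $\Lambda/n^2$. Balancing the two gives $n\asymp\Lambda^{1/4}$.

**Proposition 4.5.** *For every integer $m\ge4$ there is a chain game of size $m$, with weights $(1,\Lambda)$ and depth at least $cm\min\{\Lambda^{1/4},m^{1/4}\}$.*

*Proof:* If $\Lambda<12^4$, use the relay (4.3) alone, with $n=1$ and $K=m-2$. Properties (C1)–(C4) hold as before. For (C5), the first coordinate below $1/2$ has field at least $1/2$.

Otherwise, put $n=\lfloor\min\{\Lambda^{1/4}/12,\,m^{1/4}\}\rfloor$ and $K=(m-1)(n+2)$. For each stage $t=1,\dots,m$, player 1 owns a block $\zeta^t$ with first coordinate $y^t$, and a key $\kappa^t$ with target $1$. Player 2 owns a slow block $\xi^t$ with last coordinate $p^t$. With $p^0=1$ and $p^{m+1}=0$, define

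$$
A_t=\Big[8\min_{0\le s<t}p^s-6\Big]\cdot\Big[3-4\max_{s\ge t}p^s\Big],
$$

$$
\begin{aligned}
w_{\zeta^t}&=A_te_y-\nabla g(\zeta^t),\\
w_{\kappa^t}&=\psi\big(\max\{p^t,p^{t+1}\}\big)[1-\kappa^t],\\
w_{\xi^t}&=-\tfrac1{16}\psi(y^t)\nabla f(\xi^t)+\big(\psi(\zeta^t_n)+\psi(\kappa^t)\big)[1-p^t]\,e_p.
\end{aligned}
$$

If $A_t>0$, then $p^s>3/4$ for $s<t$ and $p^s<3/4$ for $s\ge t$. Hence at most one $A_t$ is nonzero. We verify the five properties in order.

1. *Property (C1).* Each $A_t$ is $C$-Lipschitz, and two values of the vector $(A_t)_t$ differ in at most two entries. This vector is therefore $C$-Lipschitz. The other gates involve only adjacent stages and multiply bounded Lipschitz fields. All gates, including $A_t$, depend only on the other player's variables.

2. *Property (C2).* We have $\|z^*\|^2=4m$ and $M_2\ge0$. Since at most one $A_t$ is nonzero, Lemma 4.4 gives $M_1\ge-2n^2\ge-2\sqrt m$.

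3. *Property (C3).* Combine the margin of $w_{\zeta^t}$ with the weighted margin of the $\nabla f$ term in $w_{\xi^t}$. If $A_t=0$, the sum is nonnegative. If $A_t>0$ and $y^t<1$, it is positive. If $A_t>0$ and $y^t\ge1$, then $p^t<3/4$ and $\psi(y^t)=1$, so the sum is at least
$$
-2n^2+2^{-13}\Lambda n^{-2}>0.
$$
   All remaining terms have nonnegative margin, so $M\ge0$.

   Now consider the implications
$$
\max\{p^t,p^{t+1}\}\ge\tfrac12\ \Longrightarrow\ \kappa^t\ge\tfrac12\ \Longrightarrow\ p^t\ge\tfrac78\qquad(1\le t\le m).\tag{4.4}
$$
   Suppose they hold, and let $t\le m$ be the first index with $p^t<1/2$, if there is one. Then $p^s\ge7/8$ for $s<t$, and by induction $p^s<1/2$ for $s\ge t$. Thus $A_t=1$.

   If $M=0$, every $A_t$ vanishes. The terms containing $[1-\kappa^t]$ and $[1-p^t]$ also have zero margin, which forces (4.4). No such index can then exist, so $p^m,\kappa^m\ge1/2$. We designate these two coordinates.

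4. *Property (C4).* With $o=(t-1)(n+2)$, assign the following levels.

   | Coordinate | $y^t$ | $\xi^t_j$ and $\zeta^t_j$ | $p^t$ | $\kappa^t$ |
   |---|---|---|---|---|
   | Level | $o+1$ | $o+1+j$ | $o+n+2$ | $o+n+3$ |

   All of stage $m$ then has level $K+1$. Suppose that all levels at least $k$ are small. Setting small coordinates to zero changes no gate.

   If $y^t$ has level above $k$, then $p^{t-1}$ is small and $A_t=0$. If $\xi_1^t$ and $\zeta_1^t$ have level above $k$, then $y^t$ is small, so the $\nabla f$ term is off and $\ell_0\le2\theta$. Every other link involving a level above $k$ involves only small coordinates and contributes nothing. If $p^t$ has level above $k$, then $\psi(\zeta_n^t)=\psi(\kappa^t)=0$. If $\kappa^t$ has level above $k$, then $p^t$ and $p^{t+1}$ are small, so $w_{\kappa^t}=0$. These cases cover all terms.

5. *Property (C5).* Suppose that $p^m$ is small and $\|w_1\|,\|w_2\|<1/16$. Since $|\partial_pf|\le1$, inspecting the entries along $\kappa^t$ and $p^t$ gives (4.4). By Step 3, some $t$ has $p^t<1/2$ and $A_t=1$. If $\zeta_n^t\le1/2$, Lemma 4.4 gives $\|w_1\|\ge1/3$. Otherwise the entry of $w_2$ along $p^t$ is at least $1/2-1/16$. Both cases are contradictions. ∎

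*Proof of Theorem 2.2, Statement 1:* Take $m=\lfloor c^2/\varepsilon^2\rfloor$, with $c$ from Lemma 3.2. For small $\varepsilon_0$ we have $m\ge4$. Propositions 4.3 and 4.5 give chain games of depth $\Omega(Q_N)$ for $N=2,3,4$. Apply Lemma 3.2, and fix one realization of the game by averaging. For $N>4$, add players with weight $1$ and singleton action sets. The dimension bound follows from the choice of $D$ in that lemma. ∎

## 5 Sequential Extragradient: Matching Upper Bounds

### 5.1 Sequential Extragradient in Games

The method lets the players extrapolate one at a time, from the lightest to the heaviest. A player's prediction can then be spoiled only by heavier players, whose own progress pays for the error. Concavity permits long extrapolation steps at a cost of order the square root of the step size.

We use the following accelerated gradient guarantee [3]. Let $\Phi$ be convex with $L$-Lipschitz gradient on a compact convex set $Z$, with minimizer $z^*$. Starting from $z_0\in Z$, one can reach objective error at most $CL\|z_0-z^*\|^2/j^2$ with $j$ gradient evaluations, all in $Z$. The next lemma combines this with the accumulating regularization of [1, 10].

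**Lemma 5.1.** *Let $u$ be concave with $1$-Lipschitz gradient on $Z$, and let $a\in Z$ and $\eta>0$. With $O(1+\sqrt\eta)$ evaluations of $\nabla u$ in $Z$, one can find $z$ and $q$ such that*

$$
z=\Pi_Z(a+\eta q),\qquad \eta\|\nabla u(z)-q\|\le\tfrac12\|z-a\|.\tag{5.1}
$$

*The number of evaluations depends only on $\eta$.*

*Proof:* Let $\Phi_0=-u+\|\cdot-a\|^2/(2\eta)$, $L=1+1/\eta$, $\varsigma=1/(156\eta)$ and $z_0=a$. Let $S$ be the least integer with $4^S\varsigma\ge L$. For $s=1,\dots,S$, set

$$
\Phi_s=\Phi_{s-1}+\tfrac12\,4^s\varsigma\,\|\cdot-z_{s-1}\|^2 .
$$

Write $z_s^*$ for the minimizer of $\Phi_s$ on $Z$, and $R=\|a-z_0^*\|$.

For $s\ge1$, the function $\Phi_s$ is $4^s\varsigma$-strongly convex with $7L$-Lipschitz gradient. Thus $O(\sqrt{L/(4^s\varsigma)})$ accelerated steps produce $z_s$ with $\|z_s-z_s^*\|\le\|z_{s-1}-z_s^*\|/8$. These costs sum to $O(1+\sqrt\eta)$. Comparing objective values shows that $\|z_{s-1}-z_s^*\|\le\|z_{s-1}-z_{s-1}^*\|$. Hence

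$$
\|z_s-z_s^*\|\le8^{-s}R,\qquad\|z_s-z_{s-1}\|\le2\cdot8^{1-s}R.
$$

Finish with $z=\Pi_Z(z_S-\nabla\Phi_S(z_S)/(7L))$. This step is nonexpansive and fixes $z_S^*$, so $\|z-z_S\|\le2\cdot8^{-S}R$. The vector $\nu=7L(z_S-z)-\nabla\Phi_S(z_S)$ is normal to $Z$ at $z$, and

$$
\|\nabla\Phi_0(z)+\nu\|\le14L\|z-z_S\|+\sum_{s=1}^S4^s\varsigma\|z-z_{s-1}\|\le(28+24)\varsigma R=\frac R{3\eta}.
$$

Strong convexity of $\Phi_0$ gives $\|z-z_0^*\|\le R/3$, so $\|z-a\|\ge2R/3$. Then $q=(z-a)/\eta+\nu$ satisfies (5.1). ∎

Number the players so that $\lambda_1\le\dots\le\lambda_N$.

---

**Algorithm 1** Sequential Extragradient

---

1. Choose $x\in\mathcal X$, step sizes $\eta_1,\dots,\eta_N$, and a number of sweeps $J$.
2. Repeat $J$ times:
   - For $i=1,\dots,N$, apply Lemma 5.1 to $u_i(\hat x_{<i},\,\cdot\,,x_{>i})$ with $a=x_i$ and $\eta=\eta_i$. Call the result $(\hat x_i,q_i)$.
   - Query $\hat x$, and replace each $x_i$ by $x_i^+=\Pi_{\mathcal X_i}(x_i+\eta_iv_i(\hat x))$.

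---

### 5.2 Complexity of Sequential Extragradient

For a given sweep, write $\Delta_i=\|\hat x_i-x_i\|$ and $E_i=(\sum_{j>i}\Delta_j^2)^{1/2}$. Put $\omega_i=\lambda_i/\eta_i$.

**Lemma 5.2.** *Suppose that*

$$
8\eta_j\sum_{i<j}\lambda_i\eta_i\le\lambda_j\quad\text{for every }j.\tag{5.2}
$$

*Then some sweep of Algorithm 1 satisfies*

$$
\sum_i\omega_i\Delta_i^2\le\frac{4\max_i\omega_i}{J},\qquad \operatorname{Gap}(\hat x)\le\max_i\Big(\frac{3\Delta_i}{2\eta_i}+E_i\Big).
$$

*Proof:* By (5.1) and Lipschitz continuity,

$$
\|v_i(\hat x)-q_i\|\le\frac{\Delta_i}{2\eta_i}+E_i.\tag{5.3}
$$

The vector $q_i-(\hat x_i-x_i)/\eta_i$ is normal to $\mathcal X_i$ at $\hat x_i$, and $\operatorname{diam}\mathcal X_i\le1$. This gives the gap bound in every sweep.

The optimality conditions for the two projections are

$$
\begin{aligned}
2\eta_i\langle v_i(\hat x),x_i^*-x_i^+\rangle&\le\|x_i-x_i^*\|^2-\|x_i^+-x_i^*\|^2-\|x_i^+-x_i\|^2,\\
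2\eta_i\langle q_i,x_i^+-\hat x_i\rangle&\le\|x_i^+-x_i\|^2-\|x_i^+-\hat x_i\|^2-\Delta_i^2 .
\end{aligned}
$$

Young's inequality and (5.3) also give

$$
2\eta_i\langle v_i(\hat x)-q_i,x_i^+-\hat x_i\rangle\le\|x_i^+-\hat x_i\|^2+\tfrac12\Delta_i^2+2\eta_i^2E_i^2.
$$

Add these three inequalities, multiply by $\omega_i$, and sum over $i$. The resulting left side is nonnegative by (2.1). With $W(x)=\sum_i\omega_i\|x_i-x_i^*\|^2$, we obtain

$$
W(x)-W(x^+)\ge\sum_j\Big(\frac{\omega_j}2-2\sum_{i<j}\lambda_i\eta_i\Big)\Delta_j^2\ge\frac14\sum_j\omega_j\Delta_j^2 .
$$

Since $0\le W\le\max_i\omega_i$, summing over the sweeps completes the proof. ∎

*Proof of Theorem 2.2, Statement 2:* We first choose the steps with knowledge of the weights. Each choice below satisfies (5.2).

1. *Four or more players.* Take $\eta_i=(8N)^{-1/2}$. Lemma 5.2 gives a sweep with $\sum_i\Delta_i^2\le4\Lambda/J$, and hence with gap $O(\sqrt{N\Lambda/J})$. Each sweep uses $O(N)$ queries, so $O(N^2\Lambda\varepsilon^{-2})$ queries suffice.

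2. *Three players.* Let $\alpha,\beta\ge1$ be the powers of two with $\alpha\le\lambda_2/\lambda_1<2\alpha$ and $\beta\le\lambda_3/\lambda_2<2\beta$. Take $\eta=(\alpha,1,\beta)/4$. Then
$$
2\lambda_2/\alpha^2<\omega_1\le4\lambda_2=\omega_2\le\omega_3<8\lambda_2 .
$$
   Some sweep has $\Delta_1^2/\alpha^2+\Delta_2^2+\Delta_3^2\le16/J$, and hence gap $O(J^{-1/2})$. Since $\alpha\beta\le\Lambda$, the cost is $O((\sqrt\alpha+\sqrt\beta)\varepsilon^{-2})=O(Q_3)$.

3. *Two players.* Let $\alpha$ be the largest power of two not exceeding $\min\{\sqrt{\lambda_2/\lambda_1},\,24/\varepsilon\}$, and take $\eta_1=\eta_2=\alpha/4$. Some sweep has
$$
(\lambda_1/\lambda_2)\Delta_1^2+\Delta_2^2\le4/J,\qquad\operatorname{Gap}(\hat x)\le6\Delta_1/\alpha+6\Delta_2.
$$
   If $2\alpha>\sqrt{\lambda_2/\lambda_1}$, then $\Delta_1/\alpha\le4/\sqrt J$. Otherwise $\alpha>12/\varepsilon$, and $\Delta_1\le1$ gives $6\Delta_1/\alpha<\varepsilon/2$. In both cases $J=O(\varepsilon^{-2})$ suffices, at cost $O(\sqrt\alpha\,\varepsilon^{-2})=O(Q_2)$.

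4. *Unknown weights.* The gap of a queried point can be computed from the answer, so we may try parameter choices until one succeeds. For each choice we try all $N!$ orders of the players.

   For $N\ge4$, double $J$. For $N=2$, double $\alpha$. In both cases the costs grow geometrically. For $N=3$, try pairs of powers of two in increasing order of their product. Since
$$
\sum_{i,j\ge0,\ i+j\le k}(2^{i/2}+2^{j/2})=O(2^{k/2}),
$$
   the total cost remains $O(Q_3)$. ∎

*Remark 5.1.* When $\eta\le1/2$, the choice $q=\nabla u(a)$ already satisfies (5.1). For $N\ge4$, Theorem 2.2 therefore remains true when concavity is dropped from Definition 2.1.

### 5.3 Time to Equilibrium under Delays

In the model of [20], the gradient of round $t$ can affect actions from round $t+d^t$ onward. Suppose the delays $d^t\ge1$ are common to all players and *order-preserving*, meaning that $t+d^t$ is nondecreasing. Define the round-trip times by $t_0=0$ and $t_{k+1}=t_k+d^{t_k}$.

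**Corollary 5.3.** *Under such delays, and with the notation of Theorem 2.2:*

1. *For every learning rule there is a game in $\mathfrak G_N(\Lambda)$ in which, with probability at least $0.99$, no $\varepsilon$-equilibrium is played before round $t_{\lfloor cQ\rfloor}$. The players may randomize, use timestamps, and pool their feedback.*
2. *Players who know $\lambda$ and the delays, and who receive timestamped feedback, can play an $\varepsilon$-equilibrium at some round up to $t_{\lceil C_NQ\rceil}$. Each player uses only her own gradients.*

*Proof:* No gradient from a round in $[t_{k-1},t_k)$ can affect an action before round $t_k$. These rounds thus form a batch. Statement 1 follows from Theorem 2.2 with $P=t_{\lfloor cQ\rfloor}$.

For Statement 2, play the successive queries of Algorithm 1 at rounds $t_0,t_1,\dots$. With known weights, the schedule of queries is fixed in advance, and player $i$'s computations involve only $v_i$. ∎

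For a constant delay $d$, the optimal time to first play an $\varepsilon$-equilibrium is thus $\Theta(dQ)$. For delays of order $t\log t$, we have $\log t_k=\Theta(k\log k)$, so the optimal time is $\exp(\Theta(Q\log Q))$. The lower bounds apply in particular to OMD and DMD, with any regularizers and step sizes chosen without knowledge of the payoffs.

## 6 Conclusion

The weights in $\lambda$-variational stability do not affect whether learning converges, but they do limit how soon any method can reach an approximate equilibrium. For smooth concave games in unrestricted dimension, we found the optimal dependence on the weight ratio for each fixed number of players. The exponent is $1/4$ for two players, until the cost saturates at $\varepsilon^{-5/2}$. It is $1/2$ for three players and $1$ for four or more.

Our upper bounds concern the best profile visited, and we do not know whether uncoupled players can attain them in the last iterate. The optimal dependence on $N$ also remains to be determined.
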